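# Minding Every Gap: The Oracle Complexity of Per-Example Optimality in Structured SVMs

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how many calls to the max oracle are needed to make all the block gaps of a structured SVM small at the same time. Block-coordinate Frank-Wolfe (BCFW) brings the *average* of the $n$ gaps below $\epsilon$ with about $\kappa=R^2/(\lambda\epsilon)$ calls. The classical stopping rule for SVM solvers asks for more: the optimality conditions must hold up to $\epsilon$ on *every* training object. We show that, for all $\kappa\ge1$, the randomized complexity of meeting this rule is

$$\Theta\left(\kappa+\frac{n\log n}{\log\big(1+\sqrt{n/\kappa}\big)}\right).$$

Our algorithms use a threshold for accepting updates that rises over time. The lower bound allows arbitrary query points. Finally, for $\kappa=\Theta(n)$, where $\Theta(\log n)$ passes over the data are optimal, we show that BCFW can need polynomially many passes, even with exact gap sampling.

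## 1. Introduction

The duality gap of the structured support vector machine (SSVM) splits into block gaps, one per training object. Osokin et al. (2016) use these gaps to steer the BCFW algorithm of Lacoste-Julien et al. (2013). Objects with large gaps are sampled more often, and the gaps decide when a cached labeling can replace an oracle call. The guarantees for these methods, however, concern only the objective and the average gap.

We ask what it costs to close *every* gap. This is the stopping rule of the $n$-slack cutting-plane method (Tsochantaridis et al., 2005) and the structured analog of the rule used in SMO (Platt, 1999). The difficulty is that the blocks share one weight vector, so closing one gap can reopen the others. Asking BCFW for average accuracy $\epsilon/n$ multiplies its bound by $n$.

Let $R$ bound the feature norms, let $\lambda$ be the regularization parameter, and set

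$$\kappa:=\frac{R^2}{\lambda\epsilon},\qquad \mathcal N(n,\kappa):=\kappa+\frac{n\log n}{\log(1+\sqrt{n/\kappa})}.$$

We prove that the answer is $\Theta(\mathcal N(n,\kappa))$ for all $n\ge2$ and $\kappa\ge1$. There are three regimes.

| Regime | Calls needed to close every gap |
|---|---|
| $\kappa\ge n\log^2n$ | $\Theta(\kappa)$, as for the average gap |
| $n\le\kappa\le n\log^2 n$ | $\Theta(\sqrt{n\kappa}\,\log n)$ |
| $1\le\kappa\le n$ | $\Theta\big(n\log n/\log(2n/\kappa)\big)$ |

**Contributions.** We give (i) a simple pairwise method under which each block converges at its own rate, up to logarithms; (ii) a caching method that makes $O(\mathcal N(n,\kappa))$ calls; (iii) a matching lower bound for randomized algorithms; (iv) polynomial lower bounds on the number of passes of existing solvers. All the results are theoretical, and we have not optimized the constants.

Section 2 fixes the setting. Section 3 presents the two algorithms, Section 4 the lower bound, and Section 5 the comparison with existing solvers. Earlier work is discussed next to the result it concerns. The longer proofs are in the appendices.

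## 2. Background

### 2.1. Structured SVM and the max oracle

Object $i\in[n]$ has a finite set of labelings $\mathcal Y_i$. A labeling $y$ has a loss $L_i(y)\ge0$ and a feature difference $\psi_i(y)\in\mathbb R^d$ of norm at most $R$. Both vanish at the ground truth. With the score $H_i(y;w):=L_i(y)-\langle w,\psi_i(y)\rangle$, the SSVM objective is

$$\frac\lambda2\|w\|^2+\frac1n\sum_i\max_{y\in\mathcal Y_i}H_i(y;w).$$

A call $(i,w)$ to the *max oracle* returns a maximizer of $H_i(\cdot;w)$, with its loss and features. An algorithm knows $n,\lambda,R,\epsilon$ and may query any points. It must output dual variables supported on the ground truths and the labelings it has received. The dimension and the size of the losses are unrestricted.

By rescaling the features, we assume that $\lambda=1/n$. Multiplying the features by $c$, and the losses and $\epsilon$ by $c^2$, gives an equivalent problem, so only $n$ and $\kappa$ matter. The dual, multiplied by $n$, is

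$$\min_{\alpha\in\mathcal M}\ f(\alpha):=\tfrac12\|A\alpha\|^2-\langle L,\alpha\rangle .$$

Here $\mathcal M$ is the product of the simplices over the $\mathcal Y_i$, and $A=(A_1,\dots,A_n)$ has columns $\psi_i(y)$. The partial derivatives of $f$ are $-H_i(y;A\alpha)$. We write

$$C:=4R^2,\qquad K:=C/\epsilon=4\kappa/n .$$

### 2.2. Block gaps

For $w=A\alpha$, the block gap and the pairwise block gap are

$$g_i:=\max_yH_i(y;w)-\sum_y\alpha_i(y)H_i(y;w),\qquad G_i:=\max_yH_i(y;w)-\min_{y:\,\alpha_i(y)>0}H_i(y;w).$$

They are $n$ times the quantities of Osokin et al. (2016, Section 2.3 and App. G). We have $g_i\le G_i$, and the duality gap of the SSVM is $\frac1n\sum_ig_i$.

We call $\alpha$ an **$\epsilon$-KKT point** if $G_i(\alpha)\le\epsilon$ for every $i$. Equivalently, $\alpha$ becomes exactly optimal after each $L_i(y)$ is increased by some amount in $[0,\epsilon]$. One *pass*, meaning $n$ calls, checks this property.

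### 2.3. Known convergence bounds

Among the first $k$ iterates of BCFW, one has expected average gap at most $6(nC+h)/(k+1)$, where $h$ is the initial suboptimality in $f$ (Lacoste-Julien et al., 2013, Theorem 2). For $\max_ig_i\le\epsilon$, this gives a bound of order at least $n\kappa$. The analyses of gap sampling (Osokin et al., 2016; Perekrestenko et al., 2017) and of other block schedules (Braun et al., 2024) also control aggregate quantities. Linear rates for pairwise steps (Lacoste-Julien & Jaggi, 2015) depend on geometric constants that $n$ and $\kappa$ do not bound.

The $n$-slack method does reach an $\epsilon$-KKT point. For losses in $[0,1]$, it adds $O((n+\kappa)/\epsilon)$ constraints (Tsochantaridis et al., 2005), but each one may cost a pass.

## 3. Closing every gap

Both of our methods begin with one pass at $w=0$. Its answers form a vertex $\alpha^{\rm init}$ that maximizes $\langle L,\alpha\rangle$.

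### 3.1. Pairwise steps with a rising threshold

**Motivation.** Suppose that we update a block whenever its gap exceeds a fixed threshold. Many gaps may then sit just below the threshold, and each update may push one more over it. Finding that block costs a pass. Raising the threshold slightly makes such cascades die out.

**Algorithm 1.** Let $C_i:=4\max_y\|\psi_i(y)\|^2$. Choose positive integers $m_i$, and put $M:=\sum_im_i$ and $\theta_{ij}:=jC_i/(2m_i)$. In stage $j=1,\dots,J$, draw $T$ uniformly from $\{0,\dots,2M-1\}$ and repeat $T$ times:

1. Pick $i$ with probability $m_i/M$ and call the oracle at $(i,A\alpha)$.
2. If $G_i(\alpha)>\theta_{ij}$, move mass $1/m_i$ from the lowest-scoring active labeling to the returned one.

All masses in block $i$ stay multiples of $1/m_i$, so every step is feasible.

**Convergence.** Let $V_j(\alpha):=\sum_i(G_i(\alpha)-\theta_{ij})_+$.

**Theorem 1.** *The stages of Algorithm 1 make at most $k_i:=Jm_i$ calls to block $i$ in expectation, and the output satisfies*

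$$\mathbb E\sum_i\Big(G_i(\alpha)-\frac{J^2C_i}{2k_i}\Big)_+\le2^{-J}V_0(\alpha^{\rm init}).$$

*Proof.* Run stage $j$ from $\alpha$ for a full $2M$ iterations. Let it end at $\alpha'$ after $t_i$ moves in block $i$. The positive part of $\alpha_i-\alpha_i'$ lies on the active set of $\alpha_i$ and has mass at most $\min\{1,t_i/m_i\}$. By convexity,

$$f(\alpha)-f(\alpha')\le\sum_iG_i(\alpha)\min\{1,t_i/m_i\}\le V_{j-1}(\alpha)+\sum_i\theta_{i,j-1}t_i/m_i .$$

A move made at current gap $G_i$ decreases $f$ by at least $(G_i-C_i/(2m_i))/m_i$. Therefore

$$\sum_{\rm moves}(G_i-\theta_{ij})/m_i\le V_{j-1}(\alpha).$$

The iteration starting at $\alpha^{(k)}$ contributes $V_j(\alpha^{(k)})/M$ to the left side in conditional expectation. Hence $\mathbb EV_j(\alpha^{(T)})\le V_{j-1}(\alpha)/2$, and we conclude by induction. ∎

Up to the factor $J^2$, each block thus obtains the Frank-Wolfe rate $C_i/k_i$ that it would have alone. Since $V_0(\alpha^{\rm init})\le2n^2R^2=2n\kappa\epsilon$, we may take $J=\lceil\log_2(4n\kappa/p)\rceil$ and $m_i=\lceil JK\rceil$. This gives an $\epsilon$-KKT point with probability at least $1-p$ after $O(nJ+\kappa J^2)$ calls.

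**Related work.** The closest idea that we know is due to Balliu et al. (2025). Their distributed algorithm for local potential problems requires larger relative improvements in later phases. Its analysis uses locality in a graph and depends polynomially on the degree. Our blocks may all interact, and we use convexity instead. Fair cuts (Li et al., 2023; Li & Li, 2024) similarly turn an aggregate guarantee into a per-edge one.

### 3.2. Caching with a rising penalty

**Motivation.** Algorithm 1 spends as many calls on its last stage as on its first, although little remains to be fixed by then. To avoid this, we make the cost of a visit depend on the mass that it places on new labelings. The rising threshold becomes a rising penalty on labelings that are not yet cached.

**Penalized objective.** For a vector $u$ in block $i$, let $|u|:=\|A_iu\|$, and let $|\alpha|^2:=\sum_i|\alpha_i|^2$. We work with

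$$F(\alpha):=f(\alpha)+\tfrac\mu2|\alpha|^2+\langle\pi,\alpha\rangle ,$$

where $\pi$ is the penalty. Set

$$(\mu,q):=\begin{cases}\big(\min\{1,\tfrac1{2K}\},\ \tfrac14\big)&\text{if }K\ge10^{-7},\\[2pt] \big(K^{-2/3},\ 34K^{1/3}\big)&\text{otherwise.}\end{cases}$$

In both cases $\mu K\le\frac12$, $\mu\le n$ and $q\le\frac14$. The penalty increments and the tolerances are

$$\Delta_j:=0,\quad \delta_j:=2^{-j}\epsilon\quad(j\le0);\qquad \Delta_j:=\tfrac\epsilon4\big(\tfrac23\big)^j,\quad \delta_j:=\tfrac q2\Delta_j\quad(j\ge1).$$

**Algorithm 2.** Start with $\alpha=\alpha^{\rm init}$, $\pi=0$, and caches $\mathcal C_i$ holding the labelings of $\alpha^{\rm init}$. Let $J\ge0$ be the least integer with $q^JnK\le1$. In stage $j=-J,-J+1,\dots$:

1. Add $\Delta_j$ to the penalty of every uncached labeling.
2. Explore from $\alpha$ with tolerance $\delta=\delta_j$, as described below.
3. Cache all the labelings found. Let $\alpha$ minimize $F$ among the points supported on the caches.
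4. Make one pass, and stop if $\alpha$ is an $\epsilon$-KKT point.

A labeling is *new* if it is uncached at the start of the stage. All new labelings share the same penalty, and no cached labeling has a larger one. Let $\beta(\cdot)$ denote the total mass on new labelings.

**Block solver.** The exploration reaches the oracle through a routine $\textsf{Block}(i,w,\rho)$, which approximately minimizes

$$Q(u):=\langle w,A_iu\rangle+\tfrac\rho2|u|^2+\langle\pi_i-L_i,u\rangle$$

over the simplex of block $i$. It starts with the working set $W=\mathcal C_i$. It minimizes $Q$ over the distributions on $W$, obtaining $u$, and calls the oracle at $w+\rho A_iu$, obtaining $y$. If $\langle\nabla Q(u),u-e_y\rangle\le\delta$, it returns $u$. Otherwise it adds $y$ to $W$ and repeats.

**Exploration for $K\ge10^{-7}$.** Put $\tau:=\sqrt{\mu/2}/n$, $\rho:=2n\tau$ and $x:=z:=\alpha$. Repeat $N:=\lceil16/\tau\rceil$ times:

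1. Set $v:=(1-\tau)x+\tau z$ and pick $i$ uniformly.
2. Obtain $z^+$ from $z$ by replacing $z_i$ with $\textsf{Block}(i,\,Av+\mu A_iv_i-\rho A_iz_i,\,\rho)$.
3. Set $x:=v+n\tau(z^+-z)$ and $z:=z^+$.

**Exploration for $K<10^{-7}$.** Put $x:=\alpha$. For $v\in\mathbb R^d$, define

$$u_i(v):=\textsf{Block}(i,Ax+v,\mu),\qquad d_i(v):=A_i(u_i(v)-x_i).$$

Starting from $v_0=0$, with independent uniform indices $i_t$, compute

$$v_{t+1}:=v_t+\frac{4\sqrt\mu}{n}\big(n\,d_{i_t}(v_t)-v_t\big),\qquad t=0,\dots,n-1.$$

Then, independently for each object $i$, draw $t_i$ uniformly from $\{0,\dots,n-1\}$ and compute $u_i(v_{t_i})$.

**Convergence.** The following bound is proved in App. A.

**Theorem 2.** *For $n\ge2$ and $\kappa\ge1$, Algorithm 2 returns an $\epsilon$-KKT point after $O(\mathcal N(n,\kappa))$ oracle calls in expectation.*

Like a cutting-plane method, Algorithm 2 solves quadratic programs over known labelings exactly. Theorem 2 does not count that work. Algorithm 1 needs no such programs.

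**Related work.** Caches were used by Joachims et al. (2009), Shah et al. (2015), Osokin et al. (2016) and Braun et al. (2017). The term in $\mu$ is the smoothing of Nesterov (2005). The first exploration uses the iteration of Fercoq & Richtárik (2015), with a Frank-Wolfe inner solver as in Lan & Zhou (2016). The second uses variance reduction (Johnson & Zhang, 2013), which Hannah et al. (2018) showed can gain more than a constant factor per pass. When block subproblems can be solved exactly, as for binary SVM, smoothing already yields linear rates (Shalev-Shwartz & Zhang, 2016). With only a max oracle, the cost of solving them grows with the accuracy. The rising penalty keeps this extra cost at $O(n+\kappa)$ over the whole run.

## 4. Lower bound

**Motivation.** Labelings that can only be discovered one after another force many passes. Along a chain, however, the influence of the first labeling fades, and an $\epsilon$-KKT point can ignore the far end. We arrange the labelings in a tree, where merging branches restore this influence. The proof is in App. B.

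**Theorem 3.** *Let $n\ge2$ and $\kappa\ge1$. Any randomized algorithm that returns an $\epsilon$-KKT point with probability at least $1/2$ on every instance makes $\Omega(\mathcal N(n,\kappa))$ calls in expectation on some instance. For $\kappa\ge10^4n$, this holds even for the weaker goal $\max_ig_i\le\epsilon$.*

On the tree instances used for the last claim, $\alpha^{\rm init}$ has suboptimality $O(nC)$. BCFW therefore closes their average gap in $O(\kappa)$ calls, and the extra term is due to asking for every gap.

**Related work.** The term $\kappa$ is the usual sparsity bound (Jaggi, 2013; Osokin et al., 2016, App. C). Hiding directions in high dimension follows Woodworth & Srebro (2016). Hiding the links of a chain among many components follows Carmon et al. (2021).

## 5. Comparison with existing solvers

For $\kappa=\Theta(n)$, Algorithm 2 takes $O(\log n)$ passes. Standard solvers can take polynomially many (see App. C).

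**Theorem 4.** *For each method below, started at the ground truth, there are instances with $\kappa=\Theta(n)$ on which reaching $\max_ig_i\le\epsilon$ takes, with probability $1-o(1)$:*

*(a) $\Omega(n^{1/2}/\log n)$ passes, for BCFW with line search and uniform sampling;*

*(b) $\Omega(n^{1/4}/\log n)$ passes, for BCFW with line search and sampling proportional to the exact current gaps, supplied for free;*

*(c) $\Omega(n)$ passes, for the $n$-slack method with tolerance $\epsilon$.*

## References

- Balliu, Boudier, d'Amore, Kuhn, Olivetti, Schmid, Suomela. Distributed algorithms for potential problems. arXiv:2507.12038, 2025.
- Braun, Halbey, Pokutta, Woodstock. Flexible block-iterative analysis for the Frank-Wolfe algorithm. arXiv:2409.06931, 2024.
- Braun, Pokutta, Zink. Lazifying conditional gradient algorithms. ICML, 2017.
- Carmon, Jambulapati, Jin, Sidford. Thinking inside the ball: Near-optimal minimization of the maximal loss. COLT, 2021.
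- Fercoq, Richtárik. Accelerated, parallel, and proximal coordinate descent. SIAM J. Optim., 2015.
- Hannah, Liu, O'Connor, Yin. Breaking the span assumption yields fast finite-sum minimization. NeurIPS, 2018.
- Jaggi. Revisiting Frank-Wolfe: Projection-free sparse convex optimization. ICML, 2013.
- Joachims, Finley, Yu. Cutting-plane training of structural SVMs. Mach. Learn., 2009.
- Johnson, Zhang. Accelerating stochastic gradient descent using predictive variance reduction. NIPS, 2013.
- Lacoste-Julien, Jaggi. On the global linear convergence of Frank-Wolfe optimization variants. NIPS, 2015.
- Lacoste-Julien, Jaggi, Schmidt, Pletscher. Block-coordinate Frank-Wolfe optimization for structural SVMs. ICML, 2013.
- Lan, Zhou. Conditional gradient sliding for convex optimization. SIAM J. Optim., 2016.
- Li, Li. A simple and fast algorithm for fair cuts. arXiv:2411.19098, 2024.
- Li, Nanongkai, Panigrahi, Saranurak. Near-linear time approximations for cut problems via fair cuts. SODA, 2023.
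- Nesterov. Smooth minimization of non-smooth functions. Math. Program., 2005.
- Osokin, Alayrac, Lukasewitz, Dokania, Lacoste-Julien. Minding the gaps for block Frank-Wolfe optimization of structured SVMs. ICML, 2016.
- Perekrestenko, Cevher, Jaggi. Faster coordinate descent via adaptive importance sampling. AISTATS, 2017.
- Platt. Fast training of support vector machines using sequential minimal optimization. In *Advances in Kernel Methods*, 1999.
- Shah, Kolmogorov, Lampert. A multi-plane block-coordinate Frank-Wolfe algorithm for training structural SVMs with a costly max-oracle. CVPR, 2015.
- Shalev-Shwartz, Zhang. Accelerated proximal stochastic dual coordinate ascent for regularized loss minimization. Math. Program., 2016.
- Tsochantaridis, Joachims, Hofmann, Altun. Large margin methods for structured and interdependent output variables. JMLR, 2005.
- Woodworth, Srebro. Tight complexity bounds for optimizing composite objectives. NIPS, 2016.

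---

# Supplementary Material

**Outline.** Appendix A proves the upper bound. Appendix B proves the lower bound. Appendix C gives the examples for existing solvers.

## A. Proof of Theorem 2 (caching with a rising penalty)

### A.1. The block solver

**Lemma 1.** *The output $\hat u$ of $\textsf{Block}(i,w,\rho)$ satisfies*

$$\langle\nabla Q(\hat u),\hat u-u\rangle\le\delta\beta(u)\quad\text{for every distribution }u\text{ on }\mathcal Y_i. \tag{1}$$

*The routine makes at most $2+4\rho C\beta(\hat u)/\delta$ calls.*

*Proof.* Let $u_1,\dots,u_T=\hat u$ be the iterates, let $y_t$ be the answers, and put $r_t:=\langle\nabla Q(u_t),u_t-e_{y_t}\rangle$. We have $\nabla Q(u)_y=\pi_i(y)-H_i(y;w+\rho A_iu)$. New labelings have the largest penalty, so

$$\nabla Q(u_t)_{y_t}\le\nabla Q(u_t)_y\quad\text{for every new }y. \tag{2}$$

For $y$ in the working set, optimality gives $\langle\nabla Q(u_t),u_t-e_y\rangle\le0$. Hence

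$$\langle\nabla Q(u_t),u_t-u\rangle\le(r_t)_+\,\beta(u), \tag{3}$$

which proves (1).

Let $2\le t<T$. Then $r_t>\delta$, so $y_t$ is new, while $y_1$ is in the working set. By (2) at time 1,

$$r_t\le\langle\nabla Q(u_t),e_{y_1}-e_{y_t}\rangle\le\langle\nabla Q(u_t)-\nabla Q(u_1),e_{y_1}-e_{y_t}\rangle\le\rho C.$$

A step of size $r_t/(\rho C)$ towards $y_t$ is thus feasible. With $E_t:=Q(u_t)-Q(\hat u)$, it shows that $E_t-E_{t+1}\ge r_t^2/(2\rho C)$. By (3) and convexity, $0<E_t\le r_t\hat\beta$, where $\hat\beta:=\beta(\hat u)$. So $r_t\ge\max\{\delta,E_t/\hat\beta\}$, and each interval $[E_{t+1},E_t]$ contributes at least 1 to

$$\int_0^\infty\frac{2\rho C\,dE}{\max\{\delta,E/\hat\beta\}^2}=\frac{4\rho C\hat\beta}{\delta}.\qquad∎$$

### A.2. One stage

For the analysis, we let the algorithm continue past its stopping time. Let $F_j$ be the objective of stage $j$, and let $h_j$ be the suboptimality in $F_j$ at the end of that stage. Put $B_j:=n$ for $j\le0$ and $B_j:=h_{j-1}/\Delta_j$ for $j\ge1$.

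**Lemma 2.** *Conditionally on the past, $\mathbb Eh_j\le\frac q2h_{j-1}+\delta_jB_j$, and the expected number of calls in stage $j$ is*

$$O\big(n(1+\sqrt K)+(1+\mu)CB_j/\delta_j\big).$$

*Proof.* Drop the index $j$ and write $h=h_{j-1}$. Let $x_0$ be the starting point, let $u^*$ minimize $F$, and put $e(x):=F(x)-F(u^*)$. We have $F=F_{j-1}+\Delta\beta$ and $\beta(x_0)=0$. Also $F_{j-1}(x)\ge F(x_0)-h\ge F(u^*)-h$ on $\mathcal M$. Therefore

$$\tfrac\mu2|x_0-u^*|^2\le e(x_0)\le h,\qquad \Delta\beta(x)\le e(x)+h\quad(x\in\mathcal M). \tag{4}$$

Since $\beta\le n$ as well, we get $\beta(u^*)\le B$.

**Case $K\ge10^{-7}$.** The inequality $x\ge n\tau z$ holds coordinatewise throughout. Indeed, it implies $v\ge n\tau z$ because $n\tau\le1$, and then $x^+\ge n\tau z^+$. So all iterates are feasible. They are supported on the final caches.

Here $Q(u)=\langle\nabla_iF(v),u\rangle+\frac\rho2|u-z_i|^2$ up to a constant. Using $\mu\le1$ and then (1),

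$$\begin{aligned}F(x^+)&\le F(v)+n\tau\big[\langle\nabla_iF(v),z_i^+-z_i\rangle+\tfrac\rho2|z_i^+-z_i|^2\big]\\&\le F(v)+n\tau\big[\langle\nabla_iF(v),u_i^*-z_i\rangle+\delta\beta(u^*_i)\big]+\tfrac\mu2\big(|z-u^*|^2-|z^+-u^*|^2\big),\end{aligned}$$

where we used $n\tau\rho=\mu$. Average over $i$. Since $v+\tau(u^*-z)=(1-\tau)x+\tau u^*$, convexity gives

$$\mathbb Ee(x^+)\le(1-\tau)e(x)+\tau\delta B+\tfrac\mu2\big(|z-u^*|^2-\mathbb E|z^+-u^*|^2\big).$$

Summing over the iterates $x_0,\dots,x_N$ and using (4),

$$\mathbb Ee(x_N)+\tau\sum_{k<N}\mathbb Ee(x_k)\le2h+N\tau\delta B. \tag{5}$$

As $16\le N\tau\le17$ and $h_j\le\min_ke(x_k)$, we get $\mathbb Eh_j\le h/8+\delta B$.

To count the calls, note that $\beta$ is linear, so $\mathbb E\beta(x^+)=(1-\tau)\beta(x)+n\tau\,\mathbb E\beta(z_i^+)$. The sum of $n\tau\,\mathbb E\beta(z^+_i)$ over the stage therefore equals

$$\mathbb E\beta(x_N)+\tau\sum_{k<N}\mathbb E\beta(x_k).$$

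For $j\le0$, this is at most $18n$. For $j\ge1$, it is $O(h/\Delta)$ by (4), (5) and $\delta\le\Delta$. By Lemma 1, the exploration makes $2N+O(CB/\delta)$ calls in expectation, and $N=O(n(1+\sqrt K))$.

**Case $K<10^{-7}$.** Write $x=x_0$ and $s:=\mu^{-1/2}=q/34$. With $Q$ the objective of $\textsf{Block}(i,Ax+v,\mu)$, define

$$\varphi_i(v):=Q(x_i)-Q(u_i(v)),\qquad\Phi(v):=\sum_i\varphi_i(v),\qquad p(v):=\Phi(v)+\tfrac12\|v\|^2.$$

Inequality (1) at $x_i$ gives $\|d_i(v)\|^2\le2s^2\varphi_i(v)$. At $u^*_i$, it gives $Q(u_i(v))\le Q(u_i^*)+\delta\beta(u_i^*)$. Summing the latter over $i$,

$$p(v)\ge e(x)+\tfrac12\|A(u^*-x)-v\|^2-\delta B\ge e(x)-\delta B. \tag{6}$$

A bar denotes the average over $t=0,\dots,n-1$. Put

$$P:=\mathbb E\bar p,\qquad r_t:=\sum_id_i(v_t)-v_t,\qquad \hat r_t:=nd_{i_t}(v_t)-v_t.$$

Given $v_t$, the vector $\hat r_t$ has mean $r_t$. Its second moment is at most $4ns^2\Phi(v_t)+2\|v_t\|^2\le4ns^2p(v_t)$, because $\mu\le n$. The update is $v_{t+1}=v_t+\frac4{sn}\hat r_t$. Expanding $\|v_n\|^2$ gives the first bound below. Writing $\bar r$ as $sv_n/4$ minus the average of the martingale differences $\hat r_t-r_t$ gives the second:

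$$\mathbb E\,\overline{\langle v,r\rangle}\ge\tfrac s8\mathbb E\|v_n\|^2-8sP,\qquad \tfrac1s\mathbb E\|\bar r\|^2\le\tfrac s8\mathbb E\|v_n\|^2+8sP. \tag{7}$$

Let $\hat\alpha_i:=u_i(v_{t_i})$. Expanding the square in $F$,

$$F(x)-F(\hat\alpha)=\sum_i\big[\varphi_i(v_{t_i})+\langle v_{t_i},d_i(v_{t_i})\rangle\big]-\tfrac12\Big\|\sum_id_i(v_{t_i})\Big\|^2.$$

Given the sequence $(v_t)$, the last sum has independent terms. Its mean is $\bar v+\bar r$ and its variance is at most $2s^2\bar\Phi$. Moreover,

$$\tfrac12\|\bar v+\bar r\|^2\le\tfrac{1+s}2\,\overline{\|v\|^2}+\tfrac1s\|\bar r\|^2.$$

With (7), we obtain

$$\mathbb E[F(x)-F(\hat\alpha)]\ge(1-s)P+\mathbb E\,\overline{\langle v,r\rangle}-\tfrac1s\mathbb E\|\bar r\|^2\ge(1-17s)P.$$

Now (6) yields $\mathbb Eh_j\le\mathbb Ee(\hat\alpha)\le17sh+\delta B$.

In each of the two phases, the outputs of $\textsf{Block}$ have expected total new mass $\mathbb E\beta(\hat\alpha)$. This is at most $2B$, by (4) and $\mathbb Ee(\hat\alpha)\le e(x)$ when $j\ge1$, and trivially otherwise. Lemma 1 bounds the expected number of calls by $4n+16\mu CB/\delta$. ∎

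### A.3. Summing over the stages

**Decay.** Since $\alpha^{\rm init}$ maximizes $\langle L,\alpha\rangle$, its suboptimality in $F$ is at most $(n^2+\mu n)R^2/2\le n^2K\epsilon$. Lemma 2 gives

$$\mathbb Eh_0\le q^Jn^2K\epsilon+n\epsilon\sum_{k\ge0}q^k\le3n\epsilon,\qquad\mathbb Eh_j\le3n\epsilon\,q^j\quad(j\ge0).$$

**Stopping.** After step 3, all the active labelings of a block have the same partial derivative of $F$. Suppose that another labeling has a derivative smaller by more than $\epsilon/4$. The block curvature of $F$ is at most $(1+\mu)C\le(K+\frac12)\epsilon$. A Frank-Wolfe step of size $1/(4K+2)$ then decreases $F$ by more than $\epsilon/(32K+16)$.

So if $h_j\le\epsilon/(32K+16)$, all pairwise gaps of $F$ are at most $\epsilon/4$. Removing the smoothing changes them by at most $2\mu R^2\le\epsilon/4$. Removing the penalty changes them by at most $\sum_j\Delta_j=\epsilon/2$. The point is then $\epsilon$-KKT. By Markov's inequality, the expected number of stages is

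$$O\Big(1+\frac{\log(n(1+K))}{\log(1/q)}\Big).$$

**Cost.** Since $q\le\frac14$,

$$\sum_j\frac{\mathbb EB_j}{\delta_j}\le\frac{2n}\epsilon+\sum_{j\ge1}\frac{6n\epsilon\,4^{1-j}}{q\Delta_j^2}=O\Big(\frac n{q\epsilon}\Big).$$

The second terms in Lemma 2 thus add up to $O((1+\mu)nK/q)=O(\kappa+n)$.

For $K\ge10^{-7}$, the first terms add up to $O(n\sqrt K\log n+nK)$, because $\log(1+K)\le\sqrt K$. For $K<10^{-7}$, they add up to $O(n+n\log n/\log(1/K))$. All of these are $O(\mathcal N(n,\kappa))$. ∎

## B. Proof of Theorem 3 (lower bound)

### B.1. The term $\kappa$

Take $R=1$, so that $\kappa=n/\epsilon$. Give each object more than $1/\epsilon$ wrong labelings of loss 1, with all their features orthonormal across the dataset. Suppose that a block leaves one of them unused, puts masses $x_1,\dots,x_t$ on others, and puts mass $a$ on the ground truth. Then $g_i=a+\sum_kx_k^2\ge1/(t+1)$. So $\max_ig_i\le\epsilon$ requires at least $\kappa-n$ calls.

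### B.2. Construction

Take $R=4$, so that $\epsilon=16n/\kappa$. We use a rooted tree with at most $n/2$ nodes and all leaves at distance $D$ from the root. Each node $v$ has a coefficient $a_v\in(0,1)$. We require that, at internal nodes,

$$\sum_{c\text{ child of }v}a_c(1-a_c)-(1-a_v)>14\epsilon. \tag{8}$$

**Thin tree ($\epsilon\le1/529$).** Let $m:=\lfloor1/(23\sqrt\epsilon)\rfloor$. We may assume that $n$ is large and $m\le\log n$, since otherwise $\mathcal N=O(\kappa)$ and Section B.1 suffices. Put $k:=\lfloor\log_2(n/(4m))\rfloor$ and $D:=mk$. A node at height $t\ge1$ has two children if $m$ divides $t$, and one child otherwise. There are $2^k$ leaves and at most $m2^{k+1}\le n/2$ nodes. At height $t$, set

$$1-a_v:=\frac{3m-(t\bmod m)}{18m^2}\le\frac1{6m}.$$

With one child, the left side of (8) is at least $\frac1{18m^2}-\frac1{36m^2}$. With two children, it is at least $\big(\frac53(2m+1)-3m\big)/(18m^2)$. Both are at least $\frac1{36m^2}>14\epsilon$.

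**Wide tree ($\epsilon>1/529$).** Increasing $\epsilon$ only makes the task easier, so we assume that $\epsilon\ge2$. Let $b:=\lceil20\epsilon\rceil$. Take the deepest complete $b^2$-ary tree with at most $n/2$ nodes, and set $a_v:=1/b$. The left side of (8) is $(b-1)^2/b>14\epsilon$.

For the thin tree, $n(D+1)=\Omega(\sqrt{n\kappa}\log n)$. For the wide tree, $n(D+1)=\Omega(n+n\log n/\log b)$. It remains to prove a lower bound of $\Omega(n(D+1))$.

**Hidden labelings.** Assign the nodes to distinct, uniformly random objects. Independently, assign the non-root nodes to distinct, uniformly random coordinates $\chi(v)\in[d]$, with $d$ large. Put $L_0:=24n+50\epsilon$. The object of node $v$ receives a *hidden* labeling with features

$$\psi_v:=e_{\chi(v)}-\sum_{c\text{ child of }v}a_ce_{\chi(c)}$$

and loss $L_0+\ell_v$. The first term is omitted at the root. We set $\ell_v:=1+3\epsilon$ at leaves and $\ell_v:=-4\epsilon$ elsewhere. Note that $\|\psi_v\|\le2$.

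**Common labelings.** Besides its ground truth, every object has:

- an *idle* labeling, with zero features and loss $L_0$;
- *long decoys*, with loss 0 and features $-4u$, where $u$ ranges over a finite set of unit vectors such that $\max_u\langle u,w\rangle\ge\frac34\|w\|$ for all $w$;
- for the wide tree only, *short decoys*: each $\psi\in\{0,1,-1/b\}^d$ with $\|\psi\|^2\le2$, with loss $L_0-\|\psi\|_1-2\epsilon$.

The oracle returns a hidden labeling only if it is the unique maximizer. Otherwise it returns a best common labeling, chosen by a fixed rule.

### B.3. The root is needed

**Lemma 3.** *Every $\epsilon$-KKT point puts mass at least $1/2$ on each hidden labeling. For the thin tree, $\max_ig_i\le\epsilon$ suffices.*

*Proof.* Let $x_v$ be these masses. Write $w=w^0+z$, where $w^0:=\sum_vx_v\psi_v$ and $z$ comes from the decoys. We have $\|w^0\|_\infty\le1$ and $\|w\|\le4n$. In particular, long decoys score at most $16n$.

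For the thin tree, $g_i\le\epsilon$ limits the decoy mass of each object to $\epsilon/(8n)$. Thus $\|z\|\le\epsilon/2$.

For the wide tree, $G_i\le\epsilon$ excludes long decoys. An active short decoy $\psi$ scores at least $L_0-\epsilon$. Since $|\langle\psi,w^0\rangle|\le\|\psi\|_1$, this forces $\langle\psi,z\rangle\le-\epsilon$. Summing with the masses would give $\|z\|^2<0$. So no decoy is active and $z=0$.

In both cases, all common labelings score at most $L_0$. If $x_v<1/2$, the gap condition then bounds the score of $v$ by $L_0+2\epsilon$. With the Gram matrix $\Gamma_{uv}:=\langle\psi_u,\psi_v\rangle$, we conclude that

$$x_v<\tfrac12\ \Longrightarrow\ \ell_v-(\Gamma x)_v\le3\epsilon.$$

On the other hand, (8) and the choice of $\ell_v$ at the leaves give $\ell_v-\frac12(\Gamma\mathbf1)_v>3\epsilon$ for all $v$.

Let $y:=\frac12\mathbf1-x$. We have shown that $(\Gamma y)_v<0$ whenever $y_v>0$. The off-diagonal entries of $\Gamma$ are nonpositive, so $y_+^\top\Gamma y\ge y_+^\top\Gamma y_+\ge0$. Hence $y_+=0$. ∎

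### B.4. The root is hard to find

Fix the random bits of the algorithm and consider its first $N:=\lfloor n(D+1)/1000\rfloor$ calls. A node is *found* when its hidden labeling is first returned. A leaf-to-root path is *ordered* if its nodes are all found within these calls, in order from the leaf to the root.

**Lemma 4.** *A fixed path is ordered with probability at most $\binom N{D+1}(2/n)^{D+1}$.*

*Proof.* Fix $\chi$, the objects of the nodes outside the path, and times $t_0<\dots<t_D\le N$. We claim that at most one placement of the path has its $k$-th node found at time $t_k$ for every $k$.

Two such placements produce the same transcript, by induction on time. At time $t_k$, the answer is prescribed. At any other time, there are two possibilities. If the queried object holds an off-path node or a path node already found, it is the same in both placements. Otherwise it answers with the best common labeling in both. The transcript determines the placement, which proves the claim.

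There are at least $(n/2)^{D+1}$ equally likely placements. A union bound over the times concludes. ∎

**Lemma 5.** *For $d$ large enough, outside an event of probability $1/10$, finding the root implies that at least a fraction $42^{-D}$ of the paths is ordered.*

*Proof.* A hidden labeling scores at most $2L_0+2\|w\|$, and some long decoy scores at least $3\|w\|$. So hidden labelings are returned only when $\|w\|\le2L_0$. In such a query, call a coordinate *heavy* if its absolute value is at least $\epsilon/n$. There are at most $Z:=(2nL_0/\epsilon)^2$ heavy coordinates. The others contribute at most $\epsilon$ to any $|\langle\psi_v,w\rangle|$.

Fix everything except $\chi(v)$. Until $v$ or its parent is found, the queries agree with those on the instance with these two labelings deleted. This includes the query that finds one of them. That instance does not depend on $\chi(v)$, so $\chi(v)$ is heavy in one of these queries with probability at most $NZ/(d-n)$. For large $d$, this happens for no $v$ with probability at least $9/10$. We work on that event.

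*Thin tree.* When an internal node is found, it beats the idle labeling, so one of its coordinates is heavy. Its parent or one of its children was therefore found earlier. Tracing back from the root gives a walk with decreasing times that ends at a leaf. It repeats no node, so it is an ordered path. There are at most $2^D$ paths in total.

*Wide tree.* When an internal node $v$ is found, it beats the short decoy $\psi'$ obtained by restricting $\psi_v$ to the heavy coordinates. Thus $-4\epsilon+\epsilon>-\|\psi'\|_1-2\epsilon$, that is, $\|\psi'\|_1>\epsilon$. At least $(\epsilon-1)b\ge b^2/42$ children of $v$ therefore have heavy coordinates, and all of these were found before $v$. The claim follows by induction on the height. ∎

By Lemmas 4 and 5 and Markov's inequality, the root is found within $N$ calls with probability at most

$$\frac1{10}+\Big(\frac{84\,eN}{n(D+1)}\Big)^{D+1}\le\frac13.$$

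By Lemma 3, an algorithm that succeeds with probability $1/2$ makes more than $N$ calls with probability at least $1/6$. Averaging over the instances completes the proof of Theorem 3. ∎

## C. Toy examples for existing solvers (Theorem 4)

### C.1. BCFW with uniform or gap sampling

**General idea.** Most objects zigzag with a tiny amplitude and have tiny gaps. A few objects depend on all these zigzags at once, so their gaps reopen faster than they are visited.

**Construction.** Let $R=\epsilon=1$, so that $\kappa=n$, and let $n$ be large. Put $S:=\lceil4\log_2n\rceil$, $d:=n-S$ and $\sigma:=(Sn)^{-1/2}$. Take $\ell:=n^{-1/2}\log n$ for (a) and $\ell:=n^{-1/4}\log n$ for (b). Then $S\sigma=o(\ell)$, and $r:=\lceil8/(\sigma\ell)\rceil$ satisfies $\sqrt n\le r=o(n)$.

Each *oscillator* $i\in[d]$ has two wrong labelings, with features $\pm e_i$ and loss $\ell$. Each of the $S$ *watchers* has, for every $T\subseteq[d]$, a wrong labeling with features $-\sigma\mathbf1_T$ and loss 2. The oracles return $+e_i$ exactly when $w_i\le0$, and $T=\{i:w_i>0\}$. We show that, with probability $1-o(1)$, some watcher has gap above 1 at each of the first $n/(200\ell)$ iterates.

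Let $x_ie_i$ be the contribution of oscillator $i$ to $w$. Let $-z^j$, with $z^j\in[0,\sigma]^d$, be that of watcher $j$. With $a_i$ and $a_j$ the masses on the ground truths,

$$g_i=\ell a_i+|w_i|+x_iw_i,\qquad g_j=2a_j+\sum_i\big[\sigma(w_i)_+-z^j_iw_i\big].$$

**Oscillators.** Line search towards $se_i$, where $s=\pm1$, sets $w_i$ to $\ell a_i/(s-x_i)$. Between visits to $i$, the watchers change $w_i$ by at most $S\sigma=o(\ell)$. By induction, the following hold as long as no oscillator has had more than $1/(6\ell)$ visits:

- $a_i\ge1/2$ and $|x_i|,|w_i|\le(1+o(1))\ell$.
- Each oscillator step has size at most $3\ell$ and changes $w_i$ by at most $3\ell$.
- Before the first visit to $i$, we have $w_i=z_i^j=0$. After it, $|w_i|\ge\ell/4$.
- The indicator $[w_i>0]$ flips at every visit to $i$, and at no other time.

Oscillator gaps thus lie in $[\ell/2,3\ell]$, while the watcher gaps add up to at most $S(2+2\sigma\ell n)=o(n\ell)$. The sum of all gaps lies in $[n\ell/3,4n\ell]$. Under either sampling rule, a given oscillator is picked with probability at most $9/n$, and some watcher with probability $o(1)$. By Chernoff's bound, the limit on visits is exceeded with probability at most $ne^{-\Omega(1/\ell)}$. We stop the process if this happens.

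**Watchers are rarely picked.** We claim that each watcher is picked with probability at most $1/(4r)$ per step. For (a), this follows from $r=o(n)$.

For (b), let $U:=n\sigma\ell^2/200=\Theta(\log^{3/2}n)$. A watcher's gap is initially 2. Right after a line search, it is at most the squared diameter of its block, which is at most $n\sigma^2\le1$. Over $t$ steps without a visit, it changes by at most $\sigma(3\ell t+S\sigma n)=3\sigma\ell t+1$.

To exceed $U$, the gap must therefore stay above $U/2$ for $\lfloor U/(12\sigma\ell)\rfloor$ consecutive steps without a visit. Each such step picks the watcher with probability at least $U/(8n\ell)$. For a given watcher and time, this has probability $e^{-\Omega(U)}=n^{-\omega(1)}$. We also stop the process if it happens. Until then, the sampling probability is at most $3U/(n\ell)\le1/(4r)$.

It follows that a given window of at most $2r$ steps visits all the watchers with probability at most $2^{-S}\le n^{-4}$.

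**Gaps reopen.** Call $i$ *wrong* for watcher $j$ if $[w_i>0]\ne[z_i^j>\sigma/2]$. A wrong coordinate contributes at least $\sigma\ell/8$ to $g_j$. So $g_j\le1$ requires that $j$ has been visited and has at most $r$ wrong coordinates.

Suppose that all gaps are at most 1 at time $k$. Outside an event of probability $n^{-4}$, we have $k\ge2r$, and some watcher was not visited in the last $2r$ steps. Its number of wrong coordinates was at most $3r$ throughout this window, and failed to increase in at least $r/2$ of the steps.

Such a step picks a wrong coordinate or a watcher, which has conditional probability at most $27r/n+o(1)=o(1)$. The event thus has probability at most $S\,2^{2r}\,o(1)^{r/2}\le n^{-4}$. A union bound over $k\le n^2$ proves (a) and (b). ∎

### C.2. The $n$-slack method

This method sweeps through the objects, adds a labeling when its violation exceeds $\epsilon$, and then solves the restricted dual. Let $\epsilon=1$ and $e_0:=0$. Give object $t$ one wrong labeling, with features $e_t-e_{t-1}$. Its loss is 2 for $t=1$ and 1 otherwise. Here $\kappa=2n$.

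Initially, only labeling 1 is violated by more than 1. Suppose that labelings $1,\dots,t$ have been added. The restricted optimum has mass $x_t>0$ on labeling $t$, since otherwise that labeling would have a positive score. Object $t+1$ then has violation and gap $1+x_t>1$, while all later objects have violation exactly 1. If the objects are swept in the order $n,\dots,1$, each pass adds one labeling, and $n$ passes are needed. This proves (c). ∎
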